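# Sharp Error Bounds and Cooling Schedules for Sequential Monte Carlo Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely the Sequential Monte Carlo Simulated Annealing (SMC-SA) algorithm of Zhou and Chen tracks the Boltzmann distributions. Under their assumption on the proposals, we prove an explicit error bound that is valid for every cooling schedule. With $N$ samples and proposal densities at least $a$, the root mean square error at iteration $k$ is at most $2(aNZ_k)^{-1/2}$, where $Z_k$ is the normalized partition function. Under regularity conditions, we show that the order $(NZ_k)^{-1/2}$ is exact for a wide range of schedules. We also show that sufficiently fast growth of the sample size allows every schedule with $T_{k+1}/T_k\to1$, but does not allow geometric cooling. The schedules allowed include some for which multi-start simulated annealing fails to track at every sample size.

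## I. INTRODUCTION

Simulated annealing (SA) searches for a global optimum by following Boltzmann distributions whose temperatures $T_k$ tend to zero. Zhou and Chen [14] introduced SMC-SA, a sequential Monte Carlo sampler [4] that reweights a population, resamples it, and makes a single Metropolis move at each temperature. Their main result [14, Theorem 2] is a recursive bound on the tracking error, with a contraction rate that is exponentially small in $1/T_k$. They deduce convergence for $T_k=T_0/\log(k+1)$, provided that $T_0$ exceeds the oscillation of the objective, the proposal is close enough to uniform, and the sample size grows sufficiently fast [14, Corollary 2.1]. A variant with a different acceptance rule appears in [7].

The closest later result that we know is due to Giraud and Del Moral [6]. Their bounds are uniform in time, but use a number of Metropolis moves per temperature that is exponential in $1/T_k$. The bounds in [11] and [10] require consecutive targets to be close, and run each chain for at least a mixing or relaxation time. Schweizer's general bound [13] applies to single moves, but requires the sample size to exceed a sum of stability constants over all earlier iterations. Polynomial complexity is proved in [8] for double-well objectives, with Langevin diffusions run to local equilibrium.

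In this paper, we keep the algorithm of [14] unchanged. Our main idea is to compare the sampling error of each iteration with the fraction of the population that the same iteration renews. Suitably discounted, these fractions have a bounded expected sum, so the errors do not accumulate. The contributions are:

- An error bound under the assumption of [14] alone, with no restriction on the number or size of the temperature steps (Theorem 1).
- A matching lower bound, which gives the exact order of the error for regular schedules (Theorem 2).
- The replacement of logarithmic cooling by any schedule with $T_{k+1}/T_k\to1$, and a proof that this does not extend to geometric cooling (Theorem 3).

Section II sets up the notation. Section III proves these results and compares SMC-SA with multi-start SA. Section IV discusses what remains open.

## II. REVISITING SMC-SA

Let $H$ be a continuous function on a compact set $\mathcal X\subset\mathbb R^d$ of positive volume, with maximum $H^*$. Put $U=H^*-H$, and let $\lambda$ be the uniform probability on $\mathcal X$. As in [14], we take $\lambda(U\le u)>0$ for all $u>0$. We write $\nu(\phi)=\int\phi\,d\nu$, and $\|\cdot\|$ denotes the supremum norm.

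The temperatures are nonincreasing. Set $\beta_0=0$, $\beta_k=1/T_k$ for $k\ge1$, and

$$Z(\beta)=\lambda(e^{-\beta U}),\qquad Z_k=Z(\beta_k),\qquad \gamma_k=e^{-\beta_kU}\lambda,\qquad \pi_k=\gamma_k/Z_k .$$

Thus $\pi_k$ is the Boltzmann distribution and $1=Z_0\ge Z_1\ge\cdots>0$.

Let $g_k(y|x)$ be a symmetric proposal density with respect to $\lambda$. Proposals outside $\mathcal X$ are rejected. The SA move has kernel $P_k(x,dy)=K_k(x,y)\lambda(dy)+r_k(x)\delta_x(dy)$, where

$$K_k(x,y)=g_k(y|x)\min\{1,e^{-\beta_k(U(y)-U(x))}\},\qquad r_k(x)=1-\int K_k(x,y)\lambda(dy).$$

**Algorithm 1 (SMC-SA [14]):** Draw $N_0$ independent samples from $\lambda$. At iteration $k\ge1$:

- Weight the current samples by $G_k=e^{-(\beta_k-\beta_{k-1})U}$.
- Draw $N_k$ samples independently from the weighted population.
- Move each of them independently by one step of $P_k$.

Let $\mu_k$ be the empirical distribution after iteration $k$. Let $\mathcal F_k$ be the $\sigma$-field of the run up to that time, with $\mathcal F_{-1}$ trivial. Put $Q_k(x,dy)=G_k(x)P_k(x,dy)$. Given $\mathcal F_{k-1}$, the samples of iteration $k$ are i.i.d. with law $\eta_k$, where

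$$\eta_0=\lambda,\qquad \eta_k=\frac{\mu_{k-1}Q_k}{\mu_{k-1}(G_k)}. \tag{1}$$

Reversibility of $P_k$ gives

$$\gamma_{k-1}(dx)Q_k(x,dy)=\gamma_k(dy)P_k(y,dx), \tag{2}$$

and in particular $\gamma_{k-1}Q_k=\gamma_k$. Since $G_k\ge e^{-(\beta_k-\beta_{k-1})\|U\|}$, induction in (1) gives the inequality of measures

$$E\mu_k=E\eta_k\le e^{\beta_k\|U\|}\gamma_k. \tag{3}$$

We measure the tracking error by

$$e_k=\sup_{0\le\phi\le1}\Big(E\,|\mu_k(\phi)-\pi_k(\phi)|^2\Big)^{1/2},$$

where $\phi$ is measurable. This dominates the corresponding mean absolute error, and the two tend to zero together. For $H>0$, the bound $c_k$ given for the latter in [14] obeys

$$c_k=\big(1-a_ke^{-\beta_k\|U\|}\big)\big(N_k^{-1/2}+e^{H^*(\beta_k-\beta_{k-1})}c_{k-1}\big),$$

with $a_k$ as in Assumption 1 below.

## III. CONVERGENCE ANALYSIS

### A. Error Bounds of SMC-SA

This subsection uses only the assumption of [14].

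**Assumption 1:** For each $k\ge1$, $g_k(y|x)\ge a_k>0$ for all $x,y\in\mathcal X$.

Set $a_0=1$ and $\theta_k=a_kZ_k\le1$. Because $U\ge0$,

$$K_k(x,y)\ge a_ke^{-\beta_kU(y)},\qquad r_k\le1-\theta_k,\qquad \eta_k\ge a_k\gamma_k. \tag{4}$$

This minorization by the target is familiar from the independence sampler [12]. It shows that $S_k(x,\cdot)=P_k(x,\cdot)-a_k\gamma_k$ is a kernel of mass $1-\theta_k$, with $S_k(x,\cdot)\ge r_k(x)\delta_x$ and $\gamma_kS_k=(1-\theta_k)\gamma_k$.

We first consider one sampling step. The following lemma is a version of [1, Theorem 2.1], and its use of Jensen's inequality is as in [2].

**Lemma 1:** Let $\mu$ be the empirical distribution of $N$ i.i.d. samples from $\eta$. Suppose $0<h\le s$ and $\sup v-\inf v\le\sigma$. Put

$$\Delta=\frac{\mu(hv)}{\mu(h)}-\frac{\eta(hv)}{\eta(h)},\qquad \xi=\frac{s}{N\eta(h)}.$$

Then $E\Delta^2\le\sigma^2\xi$ and $|E\Delta|\le\sigma\xi$.

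*Proof of Lemma 1:* We may assume $|v|\le\sigma/2$. We have

$$\eta(h)\Delta=(\mu-\eta)(hv)-\frac{\mu(hv)}{\mu(h)}(\mu-\eta)(h).$$

Each term on the right has $L^2$ norm at most $\frac\sigma2\sqrt{s\eta(h)/N}$, which proves the first bound.

Let $\Sigma$ be the sum of $h$ over $N-1$ independent samples. By exchangeability, $E[\mu(hv)/\mu(h)]=\nu(v)$ for the probability measure

$$\nu(dx)=E\Big[\frac{N}{h(x)+\Sigma}\Big]h(x)\eta(dx).$$

By Jensen's inequality, $\nu\ge(1+\xi)^{-1}h\eta/\eta(h)$. Hence $|E\Delta|\le\sigma\xi/(1+\xi)$. ■

Now fix $k$ and $0\le\phi\le1$, and put $\bar\phi=\phi-\pi_k(\phi)$. For $0\le j\le k$ define

$$h_j=Q_{j+1}\cdots Q_k1,\qquad u_j=Q_{j+1}\cdots Q_k\bar\phi,\qquad f_j=(G_{j+1}S_{j+1})\cdots(G_kS_k)1,$$

$$\kappa_j=a_jZ_k,\qquad \rho_j=\prod_{i=j+1}^k(1-\theta_i).$$

Define also $s_k=1$, $s_{j-1}=\kappa_j+(1-\theta_j)s_j$, and $\sigma_j=\rho_j/s_j$. The dependence of these quantities on $k$ is suppressed. By invariance,

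$$\gamma_j(h_j)=Z_k,\qquad \gamma_j(u_j)=0,\qquad \gamma_j(f_j)=\rho_jZ_k. \tag{5}$$

Consequently,

$$h_{j-1}=G_j(\kappa_j+S_jh_j),\qquad u_{j-1}=G_jS_ju_j,\qquad f_{j-1}=G_jS_jf_j. \tag{6}$$

**Lemma 2:** For $0\le j\le k$,

$$0<h_j\le s_j\le1,\qquad |u_j|\le f_j\le\sigma_jh_j,\qquad \sigma_j\le\exp\Big(-\sum_{i=j+1}^k\kappa_i\Big).$$

Both $f_j/h_j$ and $u_j/h_j$ have oscillation at most $\sigma_j$.

*Proof of Lemma 2:* The first claim follows by backward induction from (6), since $G_j\le1$ and $\kappa_j\le\theta_j$. Next,

$$\sigma_{j-1}=\sigma_j\frac{(1-\theta_j)s_j}{s_{j-1}}=\sigma_j\Big(1-\frac{\kappa_j}{s_{j-1}}\Big)\le\sigma_je^{-\kappa_j},$$

and $\sigma_k=1$. If $f_j\le\sigma_jh_j$, then $S_jh_j\le(1-\theta_j)s_j$ gives

$$\frac{f_{j-1}}{h_{j-1}}\le\sigma_j\frac{S_jh_j}{\kappa_j+S_jh_j}\le\sigma_{j-1}.$$

Finally, (6) preserves the inequalities $-\pi_k(\phi)f_j\le u_j\le(1-\pi_k(\phi))f_j$, which hold for $j=k$. These imply the remaining claims. ■

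The next lemma is the key step. For $0\le m\le k$ put

$$n_{m,k}=Z_k\min_{m\le j\le k}a_jN_j,\qquad \zeta_j=\frac{\kappa_j\rho_j}{\eta_j(h_j)},\qquad \xi_j=\frac{s_j}{N_j\eta_j(h_j)}.$$

By (4) and (5), $\zeta_j\le1$. It is the discounted fraction of the population renewed at iteration $j$, and it controls the error in Lemma 1:

$$\sigma_j\xi_j=\frac{\zeta_j}{N_j\kappa_j}\le\frac{\zeta_j}{n_{m,k}},\qquad m\le j\le k. \tag{7}$$

**Lemma 3:** If $n=n_{m,k}>1$, then $\sum_{j=m}^kE\zeta_j\le n/(n-1)$.

*Proof of Lemma 3:* Let $p_j=\mu_j(f_j)/\mu_j(h_j)\in[0,1]$ and $p_{-1}=0$. For $j\ge1$, (1), (5) and (6) give

$$\eta_j(f_j)=\frac{\mu_{j-1}(f_{j-1})}{\mu_{j-1}(G_j)}+\kappa_j\rho_j,\qquad \eta_j(h_j)=\frac{\mu_{j-1}(h_{j-1})}{\mu_{j-1}(G_j)}.$$

Thus $\eta_j(f_j)/\eta_j(h_j)=p_{j-1}+\zeta_j$. By (5), this also holds for $j=0$. Lemmas 1 and 2 and (7) yield

$$E[p_j\mid\mathcal F_{j-1}]\ge p_{j-1}+(1-1/n)\zeta_j,\qquad m\le j\le k.$$

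Take expectations and sum over $j$. ■

We can now state the main bound.

**Theorem 1:** Under Assumption 1, for all $0\le m\le k$,

$$e_k\le B_{m,k}+\frac{2}{\sqrt{Z_k\min_{m\le j\le k}a_jN_j}},$$

where $B_{0,k}=0$ and, for $m\ge1$,

$$B_{m,k}=\min\left\{\exp\Big(-Z_k\sum_{j=m+1}^ka_j\Big),\ \Big(\frac{e^{\beta_m\|U\|}}{a_m}\prod_{j=m+1}^k(1-a_jZ_j)\Big)^{1/2}\right\}.$$

*Proof of Theorem 1:* We use the telescoping decomposition of [5]. Put $I_j=\eta_j(u_j)/\eta_j(h_j)$ and $\Delta_j=\mu_j(u_j)/\mu_j(h_j)-I_j$. By (1), $I_{j+1}=\mu_j(u_j)/\mu_j(h_j)$ for $j<k$, so

$$\Delta:=\mu_k(\bar\phi)-I_m=\sum_{j=m}^k\Delta_j .$$

Both $\mu_k(\bar\phi)$ and $I_m$ are averages of $\bar\phi$, so $|\Delta|\le1$.

Write $\Delta=M+A$, where $A=\sum_jE[\Delta_j|\mathcal F_{j-1}]$ and $M$ is a sum of martingale differences. Suppose $n=n_{m,k}\ge4$. Lemmas 1–3, (7) and $\sigma_j\le1$ give

$$\max\{EM^2,\ E|A|\}\le\sum_{j=m}^kE[\sigma_j\xi_j]\le\frac1{n-1}.$$

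Since $\Delta^2=\Delta M+\Delta A\le\frac12\Delta^2+\frac12M^2+|A|$, we obtain $E\Delta^2\le3/(n-1)$. Hence

$$E|\mu_k(\bar\phi)-I_m|^2\le4/n_{m,k}. \tag{8}$$

For $n<4$, (8) follows from $|\Delta|\le1$.

It remains to show that $EI_m^2\le B_{m,k}^2$. By (5), $I_0=0$. Lemma 2 gives $|I_m|\le\sigma_m$, which yields the first term of the minimum. For the second, use $\eta_m(h_m)\ge a_mZ_k$, (3) and (5):

$$EI_m^2\le E|I_m|\le\frac{E\eta_m(f_m)}{a_mZ_k}\le\frac{e^{\beta_m\|U\|}\rho_m}{a_m}.\qquad ■$$

**Corollary 1.1:** Let Assumption 1 hold.

(i) If $a_j\ge a$ and $N_j\ge N$ for all $j\le k$, then $e_k\le2(aNZ_k)^{-1/2}$.

(ii) If $\sum_ka_kZ_k=\infty$, there is a sequence $\{N_k^*\}$ such that $e_k\to0$ whenever $N_k\ge N_k^*$ for all large $k$.

*Proof of Corollary 1.1:* For (i), take $m=0$. In (ii), $B_{m,k}\to0$ for each fixed $m$. Choose $m(k)\le k$ tending to infinity so slowly that $B_{m(k),k}\to0$. Put $k(j)=\max\{k:m(k)\le j\}$ and $N_j^*=(j+1)/(a_jZ_{k(j)})$. Then $n_{m(k),k}\ge m(k)$ for large $k$. ■

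**Remark 1:** We compare Theorem 1 with the results of [14].

- Take $a_k=a$ and $T_k=T_0/\log(k+1)$. Then $Z_k\ge\lambda(U\le u)(k+1)^{-u/T_0}$ for every $u>0$, so $Z_k=k^{-o(1)}$. With $N_k=\lceil(k+1)^p\rceil$ and $m=\lfloor k/2\rfloor$, we get $e_k\le k^{-p/2+o(1)}$ for every $p>0$. No condition on $T_0$ or $a$ is needed.
- Nonmonotone schedules, which [14] allows, can also be treated. Normalize $G_j$ to have supremum one, and set $\kappa_j=\theta_j\pi_j(h_j)=\theta_j\prod_{i=j+1}^k\|d\pi_i/d\pi_{i-1}\|^{-1}$. Then (6) and the proofs of Lemmas 2 and 3 and of (8) are unchanged, with $n_{m,k}=\min_{m\le j\le k}N_j\kappa_j$. Hence $e_k\le\exp(-\sum_{j=m+1}^k\kappa_j)+2n_{m,k}^{-1/2}$.

### B. Sharpness of the Error Bound

From now on $T_k\downarrow0$, and we impose two regularity conditions.

**Assumption 2:** There are constants $0<a\le1\le b$ with $a\le g_k\le b$ for all $k$. We take $a_k=a$ for $k\ge1$.

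**Assumption 3:** There are constants $D\ge D_0>1$ such that $Z(\beta)\le DZ(2\beta)$ for $\beta\ge0$, and $Z(\beta)\ge D_0Z(2\beta)$ for $\beta\ge1$.

Assumption 2 covers uniform proposals and Gaussian proposals of fixed variance. Assumption 3 holds whenever $Z(\beta)\sim c\beta^{-\nu}$ with $\nu>0$. By Laplace's method, this is the case with $\nu=d/2$ if $H$ is smooth and its maximizers are interior and nondegenerate.

Below, $c$ and $C$ are positive constants that do not depend on the iteration indices and may change from line to line. Let $A_k(t)=\{\beta_kU\le t\}$ and $t_*=2\log(2D)$. Since $\pi_k(e^{\beta_kU/2})\le D$, Markov's inequality gives

$$\lambda(A_k(t))\le e^tZ_k,\qquad \pi_k(A_k(t)^c)\le De^{-t/2},\qquad \gamma_j(A_k(t_*))\ge Z_k/2\quad(j\le k). \tag{9}$$

Also, $\min\{1,e^{-\beta_jz}\}\le e^{-\beta z}$ for all real $z$ and $0\le\beta\le\beta_j$. Hence

$$1-r_j(x)\le b\,e^{\beta U(x)}Z(\beta),\qquad 0\le\beta\le\beta_j. \tag{10}$$

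Our lower bounds come from repeated points in the population.

**Lemma 4:** $E\sum_x\mu_k(\{x\})^2\le4e_k^2$.

*Proof of Lemma 4:* Partition $\mathcal X$ into finitely many cells $B_l$ with $\pi_k(B_l)\le\delta$. Let $\phi$ equal $0$ or $1$ on each cell according to independent fair coins. The average of $|\mu_k(\phi)-\pi_k(\phi)|^2$ over the coins is

$$\frac14\sum_l(\mu_k(B_l)-\pi_k(B_l))^2\ge\frac14\Big(\sum_x\mu_k(\{x\})^2-2\delta\Big).$$

Take expectations and let $\delta\to0$. ■

**Theorem 2:** Let Assumptions 2 and 3 hold, and let $\{N_k\}$ be nondecreasing. Suppose that $T_{\lfloor k/2\rfloor}/T_k$ and $N_k/N_{\lfloor k/2\rfloor}$ are bounded for $k\ge2$, and that $kZ_k/\log k\to\infty$. Then, for all large $k$,

$$c\min\{1,(N_kZ_k)^{-1/2}\}\le e_k\le C\min\{1,(N_kZ_k)^{-1/2}\}.$$

In particular, $e_k\to0$ if and only if $N_kZ_k\to\infty$.

*Proof of Theorem 2:* For the upper bound, take $m=\lfloor k/2\rfloor$ in Theorem 1. The term $e^{-akZ_k/2}$ decays faster than every power of $k$, while $N_k$ grows at most polynomially.

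The lower bound adapts the homozygosity recursion of population genetics [9]. Let $A=A_k(t_*)$, $\ell=\lceil1/Z_k\rceil$ and $w_j=\inf_AG_jr_j$. For large $k$ we have $2\ell\le k/2$, so $Z_j\le CZ_k$ for $j>k-2\ell$. By (10) and $Z_k\to0$, there is a constant $w>0$ with

$$\prod_{j=k-2\ell+1}^kw_j\ge e^{-t_*}(1-CZ_k)^{2\ell}\ge w .$$

Since $\mu_{j-1}(G_j)\le1$, every measurable $B\subset A$ satisfies

$$\eta_j(B)\ge w_j\mu_{j-1}(B)+a\gamma_j(B). \tag{11}$$

Iterating (11) $\ell$ times with $B=A$ and using (9), we get $E\eta_j(A)\ge wa/2$ for $k-\ell<j\le k$.

Put $\chi_j=\sum_{x\in A}\mu_j(\{x\})^2$. Then

$$E[\chi_j|\mathcal F_{j-1}]=\Big(1-\frac1{N_j}\Big)\sum_{x\in A}\eta_j(\{x\})^2+\frac{\eta_j(A)}{N_j}.$$

The sum is at most $\eta_j(A)$, so replacing $N_j$ by $N_k$ cannot increase the right side. By (11),

$$E\chi_j\ge(1-1/N_k)\,w_j^2\,E\chi_{j-1}+\frac{wa}{2N_k},\qquad k-\ell<j\le k.$$

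Therefore

$$E\chi_k\ge\tfrac12w^3a\big(1-(1-1/N_k)^\ell\big)\ge\tfrac14w^3a\min\{1,\ell/N_k\},$$

and Lemma 4 completes the proof. ■

**Remark 2:** Suppose $Z(\beta)\sim c\beta^{-\nu}$, with $N_k$ as in Theorem 2. For logarithmic cooling, $e_k\to0$ exactly when $N_k/(\log k)^\nu\to\infty$. For $T_k=k^{-\alpha}$ with $\alpha\nu<1$ and $N_k$ of order $k^p$, the error has exact order $\min\{1,k^{(\alpha\nu-p)/2}\}$.

### C. The Fastest Cooling Schedules

When $\sum_kZ_k<\infty$, the minorization (4) no longer removes early errors. However, the early samples are finite in number, and selection eventually eliminates them. To exploit this we need one more condition.

**Assumption 4:** Each $g_k$ is continuous on $\mathcal X\times\mathcal X$, and $g_k(\cdot|x)$ is the same for all maximizers $x$ of $H$.

This holds for uniform proposals, and for all continuous proposals if the maximizer is unique. Define

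$$d_i(y,y')=\int|K_i(y,z)-K_i(y',z)|\lambda(dz),\qquad \delta_k=\sum_{i=1}^k(\pi_k\otimes\pi_k)(d_i).$$

**Lemma 5:** For $J<k$ and bounded measurable $\psi\ge0$,

$$\gamma_J(\psi|u_J|)\le Z_k\big(\pi_k(\psi|\bar\phi|)+2\|\psi\|\delta_k\big).$$

Under Assumptions 2–4, if $\sum_kZ_k<\infty$, then $\delta_k\to0$.

*Proof of Lemma 5:* Let $\psi'=\psi\operatorname{sign}(u_J)$. By (2),

$$\gamma_J(\psi|u_J|)=Z_k\,\pi_k(\bar\phi\,P_k\cdots P_{J+1}\psi').$$

Write $P_i\cdots P_{J+1}\psi'=r_i\cdots r_{J+1}\psi'+v_i$, with $v_J=0$. The function $v_i$ is the image of $\psi'$ under a sub-Markov kernel, so $\|v_i\|\le\|\psi\|$. Moreover,

$$v_i(y)=\int K_i(y,z)(P_{i-1}\cdots P_{J+1}\psi')(z)\lambda(dz)+r_i(y)v_{i-1}(y).$$

Since $|r_i(y)-r_i(y')|\le d_i(y,y')$, induction gives $|v_k(y)-v_k(y')|\le2\|\psi\|\sum_{i\le k}d_i(y,y')$. As $\pi_k(\bar\phi)=0$, it follows that $|\pi_k(\bar\phi v_k)|\le2\|\psi\|\delta_k$. This proves the inequality.

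For fixed $i$, the function $d_i$ is continuous and vanishes on pairs of maximizers. By (9) and compactness, $(\pi_k\otimes\pi_k)(d_i)\to0$. For $i\le k$, (10) with $\beta=\beta_i/2$ gives

$$(\pi_k\otimes\pi_k)(d_i)\le2\pi_k(1-r_i)\le2bD^2Z_i.$$

Dominated convergence now shows that $\delta_k\to0$. ■

For the negative result we need to know that the population is not, on average, too concentrated.

**Lemma 6:** Under Assumption 2, if $\liminf_kN_{k+1}/N_k>1$, then $E\mu_k\le C\lambda/Z_k$ for all $k$.

*Proof of Lemma 6:* Fix a measurable set $A$ and $j\le k$. At iteration $j$, mark the samples that are accepted proposals in $A$, or initial points in $A$ if $j=0$. At each later iteration, mark a sample if its parent is marked and its proposal is rejected. Every sample of iteration $k$ lying in $A$ is marked for exactly one choice of $j$.

For $j\le i\le k$, let $M_i$ be the marked mass of $\mu_i$, and let $V_i$ be the integral of $h_i$ over its unmarked part. The samples together with their marks are conditionally i.i.d. Put $\tilde M_i=E[M_i|\mathcal F_{i-1}]$, $\tilde V_i=E[V_i|\mathcal F_{i-1}]$, and

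$$Y_i=\frac{\rho_iM_i}{s_iM_i+V_i},\qquad \tilde Y_i=\frac{\rho_i\tilde M_i}{s_i\tilde M_i+\tilde V_i}.$$

Give the $l$th sample the value $z_l=s_i$ if it is marked, and its value of $h_i$ otherwise. These values lie in $[0,s_i]$ and have conditional mean $ps_i:=s_i\tilde M_i+\tilde V_i$. By exchangeability,

$$E[Y_i|\mathcal F_{i-1}]=\rho_i\tilde M_i\,E\Big[\frac{N_i}{s_i+z_2+\cdots+z_{N_i}}\,\Big|\,\mathcal F_{i-1}\Big].$$

By convexity, this does not decrease if each $z_l$ is replaced by $s_i$ times an independent Bernoulli$(p)$ variable. Since $E[1/(1+\mathrm{Bin}(N-1,p))]\le1/(Np)$, we get $E[Y_i|\mathcal F_{i-1}]\le\tilde Y_i$.

For $i>j$, let $q\le M_{i-1}$ be the integral of $G_i$ over the marked part of $\mu_{i-1}$. By (4) and (5),

$$\mu_{i-1}(G_i)\tilde M_i\le(1-\theta_i)q,\qquad \mu_{i-1}(G_i)\tilde V_i\ge V_{i-1}+\kappa_iq .$$

The term $\kappa_iq$ comes from accepted moves of marked samples. It follows that

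$$\tilde Y_i\le\frac{\rho_{i-1}q}{s_{i-1}q+V_{i-1}}\le Y_{i-1}.$$

Now $Y_k=M_k$, $\tilde M_j\le b\lambda(A)$ and $s_j\tilde M_j+\tilde V_j\ge\eta_j(h_j)$. Therefore

$$EM_k\le E\tilde Y_j\le\frac{b\lambda(A)}{aZ_k}E\zeta_j .$$

We also have $EM_k\le P(M_j>0)\le b\lambda(A)N_j$.

Let $m\le k+1$ be the least index such that $aN_jZ_k\ge2$ for all $m\le j\le k$. Use the second bound for $j<m$. If $m\ge1$, geometric growth gives $\sum_{j<m}N_j\le CN_{m-1}\le C/Z_k$. Use the first bound for $j\ge m$, where Lemma 3 gives $\sum_{j\ge m}E\zeta_j\le2$. Summing over $j$ proves the lemma. ■

**Theorem 3:** Let Assumptions 2 and 3 hold.

(i) Suppose Assumption 4 holds and $T_{k+1}/T_k\to1$. Then there is a sequence $\{R_k\}$ such that $e_k\to0$ whenever $N_{k+1}\ge R_kN_k$ for all $k$.

(ii) Suppose $0<\liminf_kT_{k+1}/T_k\le\limsup_kT_{k+1}/T_k<1$. Then $\limsup_ke_k>0$ for every sequence of sample sizes with $\liminf_kN_{k+1}/N_k>1$, however fast it grows.

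*Proof of Theorem 3(i):* If $\sum_kZ_k=\infty$, take $R_k=N^*_{k+1}$ from Corollary 1.1. Assume therefore that $\sum_kZ_k<\infty$.

*Step 1: choice of $R_k$.* Choose $\tau_k\to\infty$ so slowly that

$$\tau_k\sup_{i\ge k}(\beta_{i+1}/\beta_i-1)\to0,\qquad e^{2\tau_k}Z_k\to0. \tag{12}$$

For $J\ge1$ put $L_J=e^{\beta_{J+1}\|U\|}$ and $\varepsilon_J=1/(JL_J^2)$, and choose $t_J>0$ with $De^{-t_J/2}\le\varepsilon_J$. Choose $R_{J-1}\ge J$ so large that $e^{t_J}R_{J-1}^{-1/2}\le\varepsilon_J$, and that $Z_k<R_{J-1}^{-1/2}$ implies

$$k\ge2J,\qquad \beta_k\ge2t_J\beta_J,\qquad \delta_k\le\varepsilon_J,\qquad De^{-\tau_k/2}\le\varepsilon_J. \tag{13}$$

This is possible by Lemma 5, because a small value of $Z_k$ forces $k$ to be large.

Suppose $N_{i+1}\ge R_iN_i$ for all $i$. Let $J=J(k)$ be the least index with $N_J\sqrt{R_J}\,Z_k\ge1$. Then $J\to\infty$ as $k\to\infty$. For large $k$ we have $N_{J-1}Z_k<R_{J-1}^{-1/2}$, so (13) holds. Also $n_{J+1,k}\ge a\sqrt{R_J}\to\infty$. By (8), $\mu_k(\bar\phi)-I\to0$ in $L^2$ uniformly in $\phi$, where

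$$I=\mu_J(u_J)/\mu_J(h_J),\qquad |I|\le1.$$

It suffices to prove that $\sup_\phi E|I|\to0$.

*Step 2: the numerator.* Let $\Omega$ be the event that no sample of iteration $J-1$ lies in $A=A_k(t_J)$. By (3) and (9),

$$P(\Omega^c)\le N_{J-1}L_Je^{t_J}Z_k\le1/J .$$

By (3), the measure $E[1_\Omega\mu_J]=E[1_\Omega\eta_J]$ equals $\psi\gamma_J$ with $\psi\le L_J$. On $\Omega$, the restriction of $\eta_J$ to $A$ comes only from accepted proposals, so it is at most $b\lambda$. Hence $\psi\le be^{\beta_JU}\le2b$ on $A$. Lemma 5, (9) and (13) give

$$E[1_\Omega|\mu_J(u_J)|]\le Z_k\big(2b\,\pi_k(|\bar\phi|)+3L_J\varepsilon_J\big). \tag{14}$$

*Step 3: location of the population.* Take $\phi$ to be the indicator of $A_k(\tau_k)^c$. Then $\pi_k(|\bar\phi|)\le2\pi_k(\phi)\le2\varepsilon_J$. By (6), $h_J\ge aZ_k/L_J$, so (14) gives $E|I|\le C/J$. Consequently,

$$E\mu_k(A_k(\tau_k))\to1. \tag{15}$$

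*Step 4: the denominator.* Fix $l\ge1$. For large $k$ we have $J+l\le k$. By (10) and (12), $G_i\to1$ and $r_i\to1$ uniformly on $A_J(\tau_J)$ and over $J<i\le J+l$. By (6), $h_{i-1}\ge G_i(aZ_k+r_ih_i)$. Iterating this $l$ times gives

$$h_J\ge(1-o(1))\,alZ_k\quad\text{on }A_J(\tau_J).$$

By (15) at the index $J$, we conclude that $P(\mu_J(h_J)<alZ_k/2)\to0$. Together with (14) for general $\phi$, this yields

$$\limsup_k\ \sup_\phi E|I|\le\frac{4b}{al}.$$

Since $l$ is arbitrary, (i) follows. ■

*Proof of Theorem 3(ii):* The hypotheses and Assumption 3 imply, for large $j$ and all $i>j$,

$$Z(\beta_i-\beta_j)\le CZ_i,\qquad Z_i\ge cZ_{i-1},\qquad \sum_{l\ge j}Z_l\le CZ_j,$$

$$\sum_{l\le j}N_l\le CN_j,\qquad \sum_{l>j}1/N_l\le C/N_j. \tag{16}$$

For large $j$, let $k\ge j$ be the least index with $N_jZ_k\le1$. Call a sample of iteration $i\ge j$ *old* if all proposals along its line of descent at iterations $j+1,\dots,i$ were rejected. Let $F$ be the fraction of old samples at iteration $k$. We first show that

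$$EF\ge c_1>0, \tag{17}$$

with $c_1$ independent of $j$. This is trivial if $k=j$. In Steps 1 and 2 we assume $k>j$, so that $c\le N_jZ_k\le1$.

*Step 1: the total weight.* Put $G_{i,l}=e^{-(\beta_l-\beta_i)U}$ and $\psi_i=\prod_{l=i+1}^kG_lr_l$. Decomposing according to the first accepted move gives, for $j\le i<k$,

$$h_i\le\psi_i+G_{i,k}(1-r_k)+b\sum_{i<l<k}G_{i,l}\,\lambda(h_l).$$

By (10) with $\beta=\beta_k-\beta_i$, the middle term is at most $CZ_k$. Also $\lambda(\psi_i)\le\lambda(G_{i,k})\le CZ_k$. After integration, $\Lambda=\max_{j\le i<k}\lambda(h_i)$ satisfies $\Lambda\le CZ_k+CZ_j\Lambda$. Thus $\Lambda\le CZ_k$ for large $j$, and

$$h_j\le\psi_j+CZ_k(1+V),\qquad V=\sum_{j<l<k}G_{j,l}.$$

By Lemma 6 and (16), $E\mu_j(V)\le C$. By (4) and (9), iteration $j$ has a sample in $A_k(t_*)$ with probability at least $1-e^{-aN_jZ_k/2}\ge c$. On $A_k(t_*)$, (10) gives $\psi_j\ge e^{-t_*}(1-CZ_j)\ge c$. Markov's inequality therefore provides an event $\Omega\in\mathcal F_j$ with $P(\Omega)\ge c$ on which

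$$X_j:=\mu_j(\psi_j)\ge c/N_j\ge cZ_k,\qquad \mu_j(h_j)\le CX_j. \tag{18}$$

*Step 2: survival of old samples.* For $j\le i\le k$ put

$$W_i=\prod_{l=j+1}^i\mu_{l-1}(G_l)\le1,\qquad X_i=W_i\,\mu_i(\psi_i1_{\rm old}).$$

By the sampling rule, both $X_i$ and $W_i\mu_i(h_i)$ are martingales. Since $W_i\psi_i\le1$, we have $\operatorname{Var}(X_i|\mathcal F_{i-1})\le X_{i-1}/N_i$. On $\Omega$, (16) and (18) give

$$E[X_k^2|\mathcal F_j]\le X_j^2+CX_j/N_j\le CX_j^2,\qquad E[W_k|\mathcal F_j]=\mu_j(h_j)\le CX_j .$$

Now $X_k=FW_k$, so $X_k=(FW_kX_k^2)^{1/3}$. By Hölder's inequality,

$$X_j^3\le E[F|\mathcal F_j]\;E[W_k|\mathcal F_j]\;E[X_k^2|\mathcal F_j].$$

Hence $E[F|\mathcal F_j]\ge c$ on $\Omega$, which proves (17).

*Step 3: old samples cause error.* Let $\mathcal S$ be the set of points of $A_k(t)$ occupied at iteration $j$. Each of them is an initial point or a proposal made by iteration $j$. By (9) and (16),

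$$E|\mathcal S|\le be^tZ_k\sum_{l\le j}N_l\le Ce^t.$$

Every old sample lies in $\mathcal S$ or outside $A_k(t)$. The Cauchy–Schwarz inequality and Lemma 4 give $E\mu_k(\mathcal S)\le Ce^{t/2}e_k$. Therefore

$$c_1\le EF\le De^{-t/2}+e_k+Ce^{t/2}e_k .$$

Fix $t$ with $De^{-t/2}\le c_1/2$. Then $e_k\ge c$, and $k\ge j$ is arbitrarily large. ■

**Remark 3:** Suppose Assumptions 2–4 hold and $T_{k+1}/T_k\to q\in(0,1]$. By Theorem 3, the conclusion of [14, Corollary 2.1], namely convergence for all sufficiently fast growing sample sizes, holds if and only if $q=1$. It holds, for example, for $T_k=k^{-\alpha}$ with any $\alpha>0$, and for $T_k=\exp(-k^\alpha)$ with $0<\alpha<1$.

### D. Comparison with Multi-start Simulated Annealing

Multi-start SA runs independent chains with initial law $\lambda$ and kernels $P_1,P_2,\dots$. Let $e_k^{\rm ms}$ be its tracking error, defined in the same way as $e_k$. The number of chains may depend on $k$ in any way.

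**Theorem 4:** Under Assumptions 2 and 3, if $\sum_kZ_k<\infty$, then $e_k^{\rm ms}\to1$.

*Proof of Theorem 4:* At time $k$, a chain is at its initial point or at one of its $k$ proposals. By (9), it lies in $A_k(t)$ with probability at most $b(k+1)e^tZ_k$. This tends to zero because $Z_k$ is monotone and summable. Testing with the indicator of $A_k(t)$ gives $\liminf_ke_k^{\rm ms}\ge1-De^{-t/2}$ for every $t$. ■

**Remark 4:** Suppose Assumptions 2 and 4 hold, $Z(\beta)\sim c\beta^{-\nu}$, and $T_k=k^{-\alpha}$ with $\alpha\nu>1$. Then SMC-SA tracks $\pi_k$ with suitable sample sizes, while multi-start SA does so with none. This comparison concerns tracking, which is a stronger requirement than approaching the optimal value. A single chain can approach the optimal value under arbitrarily fast cooling [3].

## IV. CONCLUSION AND FUTURE RESEARCH

We replaced the recursive error bound for SMC-SA by an explicit bound governed by $N_kZ_k$, and showed that it has the right order for regular schedules. For proposals bounded above and below, and under Assumptions 3 and 4, sufficiently fast growth of the sample size permits every schedule with $T_{k+1}/T_k\to1$ and no geometric schedule.

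Two questions remain. First, the factors $R_k$ in Theorem 3 are very large, and we have not determined the smallest sufficient sample sizes outside the range of Theorem 2. Second, our lower bounds use the uniform upper bound on the proposal densities. Proposals whose scale shrinks with the temperature are covered by Theorem 1 as long as Assumption 1 holds, but they may need far fewer samples than that theorem asks for.
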